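# Folding the Residual Tree: Additive Approximation of Ideal Routing in Time Quasi-Polynomial in Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural mixture of experts such as S'MoRE wires $L$ small expert pools into a tree. A tree has exponentially many nodes, and the number of trees is doubly exponential in $L$. The existing capacity analysis assumes an ideal router that chooses among them. We show that this router can be approximated without either cost.

Assume a 1-Lipschitz activation fixing zero and gates that sum to one. Let $R$ be the output bound given by the expert norms and the spectral norms of the shared weights. For a given token, or a batch that shares one tree, we build a layered DAG over the same experts whose top nodes come within Euclidean distance $\varepsilon R$ of the output of *every* tree. With $s$ experts per layer, the DAG has at most
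$$N=(Ls/\varepsilon)^{O(\varepsilon^{-2}\log s+\log L)}$$
nodes per layer, whatever the hidden dimension. For fanout $f$, it is built in expected time $N^{O(f)}$ times a polynomial in the dimension.

For fixed $s$ and $\varepsilon$, this minimizes any 1-Lipschitz loss over all trees, up to $\varepsilon R$, in time quasi-polynomial in $L$. The resulting router keeps only $O(\log^2L)$ bits about a node's ancestors. A ReLU example shows that the exponent $\varepsilon^{-2}$ is necessary and that the $\ell_1$ analogue is false. The main tool is a dimension-free lemma that covers many balls by few while almost preserving a Gaussian-width potential.

## 1 Introduction

A mixture-of-experts (MoE) router usually decides which experts to activate. S'MoRE (Zeng et al., 2025) also decides how to connect them. With $s$ experts per layer and fanout $f$, its $L$ layers support
$$\Gamma=\binom sf^{1+f+\cdots+f^{L-1}}$$
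trees. Zeng et al. prove that these trees can all give different outputs on the same token.

Their analysis assumes an ideal router, and two obstacles stand in the way of building one. Finding a good tree is a nonconvex search over $\Gamma$ candidates. Moreover, a good tree has about $f^L$ nodes, since each routing decision may depend on all ancestors. Structure can only be scaled if both obstacles can be avoided.

Can we find a nearly optimal structure, and run it, without ever expanding a tree? The natural attempt is dynamic programming: list the embeddings reachable at each layer and merge nearby ones. Merging errors add up, so a uniform tolerance must be about $\varepsilon R/L$. At that resolution there can be $2^L$ distinct embeddings, even with fanout one.

**Proposed work.** We let the tolerance vary between embeddings and pay for it with Gaussian width. Lipschitz layers and averaging cannot create width, so the experts supply a bounded total amount. We show that a large list of embeddings can always be shortened, with nearly all of the error charged to a loss of width. The errors then telescope over the layers.

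The result is a small DAG that represents all trees up to error $\varepsilon R$ (Theorem 4.4). We assume normalized gates and a Lipschitz activation, but no convexity, smoothness, randomness or strict contraction. The guarantee is additive, so it is informative when the norm bound $R$ is comparable to the outputs of interest. It gives:

- a near-optimal router with a short memory (Corollary 4.5);
- an agnostic learner for a task-specific tree over frozen experts, with sample size independent of depth and dimension (Corollary 4.6).

**Table 1.** Costs for fixed $2\le f<s$ and $\varepsilon$, at hidden dimension $D$. Polynomial factors in $D$ are omitted. The first three rows are direct baselines.

| Method | Nodes per layer | Search time |
|---|---|---|
| Enumerate trees | $f^L$ | $\exp(O(f^L))$ |
| Merge on a grid | $L^{O(D)}$ | $L^{O(D)}$ |
| Merge on a net, using Sudakov's bound | $\exp(O(L^2))$ | $\exp(O(L^2))$ |
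| **Theorem 4.4** | $\exp(O(\log^2L))$ | $\exp(O(\log^2L))$ |

## 2 Related Work

**Structure in MoE.** Boix-Adserà and Rigollet (2025) and Su et al. (2026) study the expressive power gained from choosing expert subsets. S'MoRE adds trees, and DAG-MoE (Feng et al., 2026) learns an aggregation graph. The theorems in these works concern what can be represented. We study how to find a globally near-optimal structure and how small it can be.

**Norm-bounded deep networks.** Propagating a Gaussian or Rademacher complexity through Lipschitz layers is standard (Bartlett and Mendelson, 2002; Golowich et al., 2018), and our Lemma 4.1 is an instance. Nakhleh and Nowak (2026) bound the entropy of deep variation spaces. Such bounds count distinguishable functions but do not give small networks that compute them. Layerwise sampling gives approximants of size exponential in depth (E and Wojtowytsch, 2020). Path sampling gives smaller ones for ReLU networks under a different variation constraint (Barron and Klusowski, 2018).

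**State reduction.** Trimming a dynamic program goes back to Ibarra and Kim (1975). Pola et al. (2008) build finite abstractions of nonlinear control systems, using incremental stability and grids of size exponential in the dimension.

**Gaussian geometry.** We use the contraction theorem of Caffarelli (2000). The idea that nearly maximal variance forces its transport map to be nearly rigid appears in De Philippis and Figalli (2017). Gaussian widths of tangent cones are central in Amelunxen et al. (2014). To our knowledge, the trimming lemma (Lemma 4.3) is new.

## 3 Preliminaries

**S'MoRE formulation.** Fix a token $x$. For $0\le\ell<L$, layer $\ell+1$ has at most $s$ experts, where $s\ge2$. Expert $n$ acts on a child embedding $h\in\mathbb R^{d_\ell}$ by
$$\varphi_\ell^n(h)=\sigma(u_\ell^n+W_\ell h),\qquad u_\ell^n=B_\ell^nA_\ell^nx .$$
The activation $\sigma$ may depend on the layer and need not act coordinatewise. We assume that it is 1-Lipschitz in the Euclidean norm and that $\sigma(0)=0$. Put $d_0=0$ and $D=\max_\ell d_\ell$.

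Let $\mathcal A_\ell$ be a nonempty set of admissible gates. Each gate is a probability vector over the experts with at most $f\le s$ nonzero entries. The embeddings reachable by routing trees are $K_0=\{0\}$ and
$$K_{\ell+1}=\Big\{\sum_n\alpha_n\varphi_\ell^n(h_n):\ \alpha\in\mathcal A_\ell,\ h_n\in K_\ell\Big\}.\tag{1}$$
An *ideal router* minimizes a loss over $K_L$. We absorb the final projection into the loss.

**Output scale.** Choose positive $\lambda_\ell\ge\|W_\ell\|_{\rm op}$ and $\rho_\ell\ge\max_n\|u_\ell^n\|$, and define
$$R=\sum_{\ell=0}^{L-1}\rho_\ell\prod_{j=\ell+1}^{L-1}\lambda_j .\tag{2}$$
Every output has norm at most $R$. We assume $R>0$.

*Remark.* A $c$-Lipschitz activation is covered by replacing it with $\sigma(\cdot/c)$ and multiplying $u_\ell^n$ and $W_\ell$ by $c$. Unit gates on $f$ children are uniform gates with activation $f\sigma$. In both cases $R$ changes accordingly.

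**Batches.** Suppose $m$ tokens share one tree, including its gates. Stack their embeddings and divide by $\sqrt m$. This gives another instance of Eq. (1), with the same $\lambda_\ell$ and dimension $mD$. Errors become root-mean-square errors over the batch.

**Computation model.** Fix $\varepsilon\in(0,1]$ and put $Z=Ls/\varepsilon$. We count real arithmetic operations, Gaussian samples, and evaluations of $\sigma$ and of the loss. The vectors $u_\ell^n$ are given.

Each $\mathcal A_\ell$ is supplied through a subset of size at most $Z^{5f}$ that is an $\varepsilon/(2L)$-net in $\ell_1$. Such a net always exists, since the volume bound gives size $s^f(1+4L/\varepsilon)^f$. For uniform top-$f$ gates one lists all gates. For softmax gates on the selected experts one uses a grid.

**Gaussian width.** For a bounded set $V$, write $w(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, where $g$ is standard Gaussian.

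## 4 Folding the Residual Tree

All proofs are in Appendix A.

### 4.1 Routing DAGs

A *routing DAG* has node sets $V_0,\dots,V_L$. The set $V_0$ is a single node with value $0$. A node of $V_{\ell+1}$ holds a gate $\alpha\in\mathcal A_\ell$ and, for each active expert $n$, a pointer to a node of $V_\ell$. Its value is $\sum_n\alpha_n\varphi_\ell^n(h_n)$, where $h_n$ is the value of that child. The *width* of the DAG is $\max_\ell|V_\ell|$.

Each top node unfolds into a valid routing tree with the same output. At width $N$, evaluating the DAG takes at most $LNf$ expert calls. Read from the top, the DAG is a router that passes only a node index, of $\lceil\log_2N\rceil$ bits, from parent to child.

### 4.2 Layer Propagation

We cover $K_\ell$ by a list $S$ of closed balls, identifying a ball with its center–radius pair $p=(a,r)$. Fix $t\ge1$. Let $\xi=(g,\,t+g_0)$, where $(g,g_0)$ is standard Gaussian, and define
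$$\Phi(S)=\mathbb E\max_{p\in S}\langle\xi,p\rangle=\mathbb E\max_{(a,r)\in S}\big[\langle g,a\rangle+(t+g_0)r\big].$$
Exchanging the maximum and the expectation shows that $\Phi$ controls every radius:
$$t\max_{(a,r)\in S}r\le\Phi(S).\tag{3}$$
One layer transforms $S$ into the list
$$S^+=\Big\{\Big(\sum_n\alpha_n\varphi_\ell^n(a_n),\ \sum_n\alpha_nr_n\Big):\ \alpha\in\mathcal A_\ell,\ (a_n,r_n)\in S\Big\},$$
where $n$ ranges over the active experts.

**Lemma 4.1.** *Suppose $\|W_\ell\|_{\rm op}\le1$ and $\mathcal A_\ell$ is finite. If each $h_n$ lies in the ball $(a_n,r_n)$, then $\sum_n\alpha_n\varphi_\ell^n(h_n)$ lies in the corresponding ball of $S^+$. Moreover,*
$$\Phi(S^+)\le\Phi(S)+\rho_\ell\sqrt{2\ln s}.$$

### 4.3 Trimming

Propagation raises the length of the list to the power $f$. We need to shorten the list again while barely increasing $\Phi$.

Each ball attains the maximum in $\Phi$ on a convex cone of vectors $\xi$. (The noise $g_0$ is there to make this region a cone.) Suppose the barycenter of the cone is long in the center coordinates. Then we can move the center against the barycenter, enlarge the radius to keep the old ball covered, and still decrease $\Phi$.

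If instead the barycenter is short, the next lemma shows that the list is low-dimensional at every scale around that ball.

**Lemma 4.2.** *Let $A\subset\mathbb R^k$ be a closed convex cone with nonempty interior. Let $b\in\mathbb R^k$, let $z$ be standard Gaussian, and put $\mu=\mathbb E[z\mid z+b\in A]$. Suppose every $v\in V$ satisfies $\|v\|\le1$ and $\langle v,y\rangle\le0$ for all $y\in A$. Then*
$$w(V)\le\|b\|+\sqrt{2\|\mu\|^2+\langle b,\mu\rangle}.$$

Trimming makes all profitable moves at once, by solving a convex program, and then merges nearby balls.

**Lemma 4.3 (Trimming).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\delta\in(0,1]$ and $5\exp(-t^2/2)\le\eta\le1/2$, and put $N_0=(10/\delta)^{C_0t^2}$. Let $S$ be a list of $M$ balls in $\mathbb R^D$, each meeting the unit ball, with $\Phi(S)\le t/2$. Then there is a list $S'$ such that:*

1. *every ball of $S$ lies in a ball of $S'$, and every ball of $S'$ contains a ball of $S$;*
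2. *$|S'|\le N_0+M/2$;*
3. *$\Phi(S')\le\Phi(S)/(1-\eta)+8\delta t$.*

*For any $\beta\in(0,1)$, a randomized algorithm with running time $\mathrm{poly}(M,D,t,1/\eta,1/\delta,1/\beta)$ returns a list that always satisfies item 1, and satisfies items 2 and 3 with probability at least $1-\beta$.*

The gain is in the dependence on $\delta$. An ordinary $\delta$-net of a set of constant Gaussian width can need $\exp(\Omega(\delta^{-2}))$ points, whereas $\log N_0=O(t^2\log(10/\delta))$.

### 4.4 Size & Computation Efficiency

Alternating propagation and trimming gives the main result.

**Theorem 4.4.** *There is an absolute constant $C$ such that, under the assumptions of §3 and with*
$$N=(Ls/\varepsilon)^{C(\varepsilon^{-2}\ln s+\ln L)},$$
*some routing DAG of width at most $N$ has the following property: the output of every routing tree is within distance $\varepsilon R$ of the value of one of its top nodes. A zero-error randomized algorithm constructs such a DAG in expected time $N^{O(f)}\,\mathrm{poly}(D)$.*

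**Corollary 4.5 (Ideal routing).** *For any 1-Lipschitz loss $c$, the best top node has loss at most $\inf_{h\in K_L}c(h)+\varepsilon R$. For fixed $s$ and $\varepsilon$, this node can be found and evaluated in expected time $L^{O(\log L)}\mathrm{poly}(D)$. Its router passes $O(\log^2L)$ bits from parent to child.*

The DAG does not depend on the loss, so one DAG serves all targets on the same tokens.

We can also learn one tree for a whole task, with the experts frozen. Write $F_T(x)$ for the output of a fixed tree $T$ on token $x$.

**Corollary 4.6 (Learning a structure).** *Let $(x,y)$ have any distribution under which $\|B_\ell^nA_\ell^nx\|\le\rho_\ell$ almost surely for all $\ell,n$. Let $c(h,y)$ be an integrable loss that is 1-Lipschitz in $h$. From*
$$m=O\big(\varepsilon^{-2}\ln(s/\beta)\big)$$
*independent samples, in expected time $N^{O(f)}\mathrm{poly}(mD)$, one can compute a tree $\widehat T$, stored as a DAG of width at most $N$, such that with probability at least $1-\beta$,*
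$$\mathbb E\,c(F_{\widehat T}(x),y)\le\inf_T\mathbb E\,c(F_T(x),y)+2\varepsilon R .$$

### 4.5 Limits of Folding

**Theorem 4.7.** *Let $k\ge1$. There are models with ReLU activation, two rank-one experts per layer, $d_\ell=2\ell$ and $\|W_\ell\|_{\rm op}\le1$ for which the following hold.*

*(a) For every $L\ge2k$, some tree has an output at distance at least $R/\sqrt{128k}$ from every top value of every routing DAG of width at most $\exp(k/8)$.*

*(b) For $L=k$, suppose an algorithm minimizes every 1-Lipschitz loss to error less than $R/\sqrt{8k}$ with probability at least $1/2$. Then it needs at least $\frac12\exp(k/8)-1$ loss evaluations in the worst case.*

So the term $\varepsilon^{-2}$ in the exponent is necessary for both width and time. For $s=2$ and $\varepsilon=L^{-a}$ with $0<a\le1/2$, Theorems 4.4 and 4.7 determine the worst-case ancestor memory: it is $L^{2a+o(1)}$ bits.

Euclidean geometry is also necessary. The model in part (a) is nonexpansive in $\ell_1$, with the same $R$. For $L=2k$, the proof shows that $\ell_1$ error below $R/8$ requires width above $\exp(L/16)$.

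## 5 Conclusion

For a fixed pool size and fixed accuracy relative to $R$, the doubly exponential family of routing trees is represented by one DAG of quasi-polynomial size, which can be found in quasi-polynomial time. Remembering a constant fraction of the ancestor path is necessary only at accuracy about $R/\sqrt L$ or finer, up to logarithmic factors.

The result has several limits:

- The bounds are asymptotic and do not improve on enumeration at the depths used in current experiments.
- The scale $R$ can far exceed the actual outputs when the spectral norms are large.
- The router is a table built for the given token or batch. We do not show that gradient descent on a key–query router finds it.

We leave open whether the $\log L$ term in the exponent can be removed, which would give polynomial time.

## Appendix A: Proofs

We use the following known results. Throughout, $z$ is standard Gaussian.

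- **Sudakov–Fernique** (Adler and Taylor, 2007). Suppose finite Gaussian families satisfy $\mathbb EX_i=\mathbb EY_i$ and $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$. Then $\mathbb E\max X_i\le\mathbb E\max Y_i$.
- **Sudakov minoration** (Boucheron et al., 2013). If the points of $V$ are pairwise at least $1/2$ apart, then $\ln|V|\le C\,w(V)^2$ for an absolute constant $C$.
- **Gaussian Poincaré inequality** (Boucheron et al., 2013). A Lipschitz map $T$ satisfies $\mathbb E\|T(z)-\mathbb ET(z)\|^2\le\mathbb E\|\nabla T(z)\|_F^2$.
- **Caffarelli's theorem** (2000). The standard Gaussian conditioned on a convex set of positive measure is the law of $T(z)$, where $T$ is the gradient of a convex function and is 1-Lipschitz. In particular, $0\preceq\nabla T\preceq I$ almost everywhere.
- **Projected stochastic gradient descent** (Rakhlin et al., 2012). Suppose the objective is $\kappa$-strongly convex on a closed convex set, with unbiased subgradients of second moment at most $G^2$. With step sizes $1/(\kappa j)$, the $j$th iterate has expected squared distance at most $4G^2/(\kappa^2j)$ from the minimizer.

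### A.1 Proof of Lemma 4.1

Each $\varphi_\ell^n$ is 1-Lipschitz, so the containment follows from the triangle inequality.

Every element of $S^+$ is a convex combination of pairs $(\varphi_\ell^n(a),r)$ with $(a,r)\in S$. It therefore suffices to bound the expected maximum over these pairs.

Condition on $g_0$ and write $\tau=t+g_0$. Since $\sigma$ is 1-Lipschitz, Sudakov–Fernique gives
$$\mathbb E_g\max_{n,(a,r)}\big[\langle g,\varphi_\ell^n(a)\rangle+\tau r\big]\le\mathbb E_g\max_{n,(a,r)}\big[\langle g,u_\ell^n+W_\ell a\rangle+\tau r\big].$$
The right side equals
$$\mathbb E_g\max_n\langle g,u_\ell^n\rangle+\mathbb E_g\max_{(a,r)}\big[\langle g,W_\ell a\rangle+\tau r\big].$$
The first term is at most $\rho_\ell\sqrt{2\ln s}$. A second application of Sudakov–Fernique removes $W_\ell$ from the second term. Averaging over $g_0$ completes the proof. ∎

### A.2 Proof of Lemma 4.2

Because $A$ is a cone, the integral
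$$\int_A\theta^k\exp\big(-\|\theta y-b\|^2/2\big)\,dy$$
does not depend on $\theta>0$. Differentiating at $\theta=1$ gives $\mathbb E[\langle z,z+b\rangle\mid z+b\in A]=k$.

Let $T=T(z)$ be Caffarelli's map onto the Gaussian conditioned on $A-b$. Then
$$\mathbb ET=\mu,\qquad\mathbb E\|T\|^2=k-\langle b,\mu\rangle .$$
Gaussian integration by parts, the bound $0\preceq\nabla T\preceq I$, and the Poincaré inequality give, in that order,
$$\mathbb E\langle T,z\rangle=\mathbb E\operatorname{tr}\nabla T\ \ge\ \mathbb E\|\nabla T\|_F^2\ \ge\ k-\langle b,\mu\rangle-\|\mu\|^2 .$$
The dimension now cancels:
$$\mathbb E\|T-z\|^2=2k-\langle b,\mu\rangle-2\,\mathbb E\langle T,z\rangle\le2\|\mu\|^2+\langle b,\mu\rangle .$$
Since $T+b\in A$ almost surely, every $v\in V$ satisfies
$$\langle z,v\rangle\le\langle z-T-b,v\rangle\le\|z-T\|+\|b\|.$$
Take the supremum over $v$, then the expectation, and apply Cauchy–Schwarz. ∎

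### A.3 Proof of Lemma 4.3

**Step 1: a convex program.** Write $S=(p_1,\dots,p_M)$ and put $\gamma=\eta t/M$. Consider displacements $v_i=(y_i,h_i)\in\mathbb R^D\times\mathbb R$ with $\|y_i\|\le h_i\le2$. Under this constraint, the ball $p_i+v_i$ contains the ball $p_i$. Write $S+v=(p_i+v_i)_i$, and minimize
$$\Psi(v)=\Phi(S+v)+\gamma\sum_{i=1}^M\Big(\frac{\|v_i\|^2}{8}-h_i\Big).$$
The objective is $(\gamma/4)$-strongly convex on a compact convex set. Let $v^*$ be its minimizer, and put $S^*=S+v^*$.

By Eq. (3), each $h_i$ is at most $\Phi(S+v)/t$. Hence $\Psi(v)\ge(1-\eta)\Phi(S+v)$. Since $\Psi(v^*)\le\Psi(0)=\Phi(S)$,
$$\Phi(S^*)\le\frac{\Phi(S)}{1-\eta}\le t.\tag{4}$$
All radii in $S^*$ are therefore at most 1. It follows that $h_i^*\le1$ and $\|v_i^*\|\le\sqrt2$. Each ball meets the unit ball, so the centers have norm at most 2. As a subset of $\mathbb R^{D+1}$, the list $S^*$ has diameter at most 5.

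**Step 2: optimality conditions.** For each distinct point $q$ of $S^*$, let $M_q$ be the number of indices $i$ with $p_i+v_i^*=q$. Define the closed convex cone
$$A_q=\{\zeta:\ \langle\zeta,q'-q\rangle\le0\ \text{ for all }q'\in S^*\}$$
and put $\pi_q=\Pr(\xi\in A_q)$. Since $\xi$ has a density, these cones partition the space up to a null set.

Fix $\|y\|\le1$, and add $\theta(y,1)$ to all $M_q$ displacements belonging to $q$. This is feasible for small $\theta\ge0$.

By dominated convergence, the right derivative of $\Phi$ at $\theta=0$ is $\mathbb E[\langle\xi,(y,1)\rangle\mathbf 1_{\xi\in A_q}]$. Each affected penalty term has derivative
$$\gamma\big(\langle v_i^*,(y,1)\rangle/4-1\big)\le-\gamma/2 .$$
Optimality therefore implies
$$\mathbb E\big[\langle\xi,(y,1)\rangle\mathbf 1_{\xi\in A_q}\big]\ge\gamma M_q/2>0 .$$
In particular $\pi_q>0$, so $A_q$ has nonempty interior.

Write $(\mu_q,\nu_q)=\mathbb E[(g,g_0)\mid\xi\in A_q]$. Taking $y=0$, and then $y$ a unit vector opposite to $\mu_q$, gives
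$$\pi_q(t+\nu_q)\ge\gamma M_q/2,\qquad\|\mu_q\|\le t+\nu_q .\tag{5}$$

**Step 3: at least half of the indices are good.** Call $q$ and its indices *good* if $\nu_q\le2t$, and *bad* otherwise. A bad point satisfies $t+\nu_q\le3(\nu_q-t)$. By Eq. (5),
$$\frac\gamma2\sum_{q\text{ bad}}M_q\le3\sum_{q\text{ bad}}\pi_q(\nu_q-t)\le3\,\mathbb E(g_0-t)_+\le\frac{3}{\sqrt{2\pi}}\exp(-t^2/2).$$
Since $\gamma\ge5\exp(-t^2/2)/M$, the number of bad indices is at most $6M/(5\sqrt{2\pi})<M/2$.

**Step 4: the good points have a small cover.** Let $q$ be good. By Eq. (5), $|\nu_q|\le2t$ and $\|\mu_q\|\le3t$. For any $r>0$, apply Lemma 4.2 with the cone $A_q$, the shift $b=(0,t)$, and
$$V=\{(q'-q)/r:\ q'\in S^*,\ \|q'-q\|\le r\}.$$
This gives $w(V)\le t+\sqrt{26t^2+2t^2}\le7t$.

Take a maximal $(r/2)$-separated subset of the good points within distance $r$ of $q$. By Sudakov minoration it has at most $\exp(O(t^2))$ elements. By maximality, it covers those points at radius $r/2$, and its elements are again good.

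Start from one good point with $r=5$, and repeat this refinement $\lceil\log_2(5/\delta)\rceil$ times. For a suitable $C_0$, the good points are then covered by at most $N_0$ Euclidean balls of radius $\delta$ in $\mathbb R^{D+1}$.

**Step 5: merging.** Let $\hat v$ be any feasible point with $\sum_i\|\hat v_i-v_i^*\|^2\le\delta^2$. Greedily select a maximal sublist of $S+\hat v$ whose pairwise distances in $\mathbb R^{D+1}$ exceed $4\delta$. Increase each selected radius by $6\delta$, and call the result $S'$.

*Item 1.* Each $(a,r)\in S+\hat v$ has a selected point $(a',r')$ with $\|a-a'\|+|r-r'|\le4\sqrt2\,\delta<6\delta$. It therefore lies in the enlarged ball. Conversely, each ball of $S'$ contains the ball of $S$ from which it came.

*Item 2.* Two good indices in the same covering ball from Step 4 give points of $S+\hat v$ at distance at most $4\delta$. So at most $N_0$ good indices are selected, along with at most $M/2$ bad ones.

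*Item 3.* We have
$$\Phi(S+\hat v)-\Phi(S^*)\le\Big(\sum_i\mathbb E\langle\xi,\hat v_i-v_i^*\rangle^2\Big)^{1/2}\le\delta\sqrt{1+t^2}\le2\delta t .$$
Passing to a sublist cannot increase $\Phi$. Adding $6\delta$ to every radius adds exactly $6\delta t$. Eq. (4) now gives item 3.

**Step 6: running time.** To obtain an unbiased subgradient of $\Psi$, sample $\xi$, place it in the block of a maximizing index, and add the gradient of the penalty. Its second moment is $O(D+t^2)$. Projection onto the feasible set separates over the indices and is explicit.

By the stochastic gradient bound and Markov's inequality, $O\big((D+t^2)/(\gamma^2\delta^2\beta)\big)$ iterations produce the $\hat v$ required in Step 5 with probability at least $1-\beta$. Item 1 uses only the feasibility of $\hat v$, so it always holds. ∎

### A.4 Proof of Theorem 4.4

**Normalization.** Put $c_\ell=R^{-1}\prod_{j=\ell}^{L-1}\lambda_j$, and multiply the layer-$\ell$ embeddings by $c_\ell$. The rescaled model has expert vectors $c_{\ell+1}u_\ell^n$, shared weights $W_\ell/\lambda_\ell$, and activation $c_{\ell+1}\sigma(\cdot/c_{\ell+1})$. We may therefore assume
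$$\|W_\ell\|_{\rm op}\le1,\qquad R=\sum_\ell\rho_\ell=1 .$$
Every reachable embedding, and every expert output on a reachable embedding, then has norm at most 1.

Replace each gate of a tree by its nearest gate in the supplied net. If this activates a new expert, attach any subtree built from net gates. The error grows by at most $\varepsilon/(2L)$ per layer. It thus suffices to achieve error $\varepsilon/2$ when $|\mathcal A_\ell|\le Z^{5f}$.

**Parameters.** For a large absolute constant $C_1$, set
$$Q=\lceil C_1Z^4\rceil,\qquad\eta=\beta=\frac1{2Q},\qquad\delta=\frac{\varepsilon}{128Q},\qquad t^2=\frac{512\ln s}{\varepsilon^2}+2\ln(10Q).$$
Then $\eta\ge5\exp(-t^2/2)$, as Lemma 4.3 requires.

Put $N_1=4N_0$. Since $\ln Z=O(\varepsilon^{-2}\ln s+\ln L)$,
$$\ln N_1=O\big((\varepsilon^{-2}\ln s+\ln L)\ln Z\big).$$
So $N_1\le N$ for a suitable $C$. We also have
$$4L\ln\big(Z^{5f}N_1^f\big)\le Q .\tag{6}$$
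Indeed, $Lf\le Z$ and $\ln N_1=O(Z^2\ln^2Q)$, so the left side is $O(Z^3Q^{1/4})$ with a constant independent of $C_1$. This is at most $Q$ when $C_1$ is large.

**Algorithm.** Start with the single ball $(0,0)$. At each layer, replace the current list $S$ by $S^+$. Then apply Lemma 4.3 until at most $N_1$ balls remain.

Each ball carries a *witness*, which is a DAG node whose value lies in that ball:

- The initial ball has the node of $V_0$.
- A ball of $S^+$ has the node formed from its gate and the witnesses of its constituent balls. By Lemma 4.1, the value of this node lies in the ball.
- A trimmed ball inherits the witness of the ball from which it came.

Let $V_\ell$ consist of the witnesses that remain after layer $\ell$ has been trimmed. These sets form a routing DAG of width at most $N_1$. By Lemma 4.1 and item 1 of Lemma 4.3, the balls at layer $\ell$ cover $K_\ell$. Every ball meets the unit ball, because it contains the value of its witness.

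**Error.** Suppose all trimming calls so far have succeeded. A call on $M>4N_0$ balls leaves at most $3M/4$ of them. Each layer starts with at most $Z^{5f}N_1^f$ balls, so it needs at most $4\ln(Z^{5f}N_1^f)$ calls. By Eq. (6), there are at most $Q$ calls in total.

By Lemmas 4.1 and 4.3 and induction over the operations, the current list always satisfies
$$\Phi\le(1-\eta)^{-Q}\big(\sqrt{2\ln s}+8\delta tQ\big)\le2\sqrt{2\ln s}+16\delta tQ\le\frac{\varepsilon t}{4}.$$
This also verifies the hypothesis $\Phi\le t/2$ for the next call.

By Eq. (3), the final radii are at most $\varepsilon/4$. Each point of $K_L$ shares a ball with the value of a witness, so it is within $\varepsilon/2$ of that value.

**Time.** Every list has length $N^{O(f)}$, and $L$, $Q$, $t$ and $1/\delta$ are polynomial in $Z\le N$. One run therefore takes time $N^{O(f)}\mathrm{poly}(D)$.

All calls succeed with probability at least $1-Q\beta=1/2$. Restart if a call fails to shrink its list by the factor $3/4$, or if a final radius exceeds $\varepsilon/4$. The containments hold regardless of the random choices, so any returned DAG is correct. The expected number of runs is at most two. ∎

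Corollary 4.5 follows by evaluating the loss at the top nodes.

### A.5 Proof of Corollary 4.6

Stack the $m$ sampled tokens as in §3. By Cauchy–Schwarz, the empirical loss is 1-Lipschitz in the stacked output. Corollary 4.5 therefore minimizes it to within $\varepsilon R$.

Apply Lemma 4.1 to the normalized model, with zero radii and no trimming. For finite gate sets this gives $w(K_L)\le R\sqrt{2\ln s}$. The same bound holds in general, since any finite subset of $K_L$ uses finitely many gates.

The map from stacked outputs to stacked losses is 1-Lipschitz. By Sudakov–Fernique,
$$\mathbb E_g\sup_T\frac1m\sum_{i=1}^mg_i\,c(F_T(x_i),y_i)\le\frac{w(K_L)}{\sqrt m}.$$
Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. So the loss class has Rademacher complexity at most $R\sqrt{\pi\ln s/m}$.

Subtracting $c(0,y)$ places the losses in $[-R,R]$ and does not change excess risks. By symmetrization and the bounded differences inequality, with probability at least $1-\beta$ every tree's empirical and expected centered losses differ by at most
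$$2R\sqrt{\pi\ln s/m}+R\sqrt{2\ln(2/\beta)/m}.$$
For the stated $m$, this is at most $\varepsilon R/2$. The excess risk is then at most $2\varepsilon R$. ∎

### A.6 Proof of Theorem 4.7

Let $x$ be a unit vector, so that a rank-one expert can produce any prescribed $u_\ell^n$. Give $\mathbb R^{d_\ell}$ the orthonormal basis $\{e_{j,i}:1\le j\le\ell,\ i\in\{1,2\}\}$, and let $W_\ell$ be the inclusion map.

**(a)** For $1\le j\le k$, define two kinds of layers:

- Layer $j$ has fanout one and expert vectors $e_{j,1},e_{j,2}$.
- Layer $k+j$ has the gate $(\frac12,\frac12)$ and expert vectors $-e_{j,1},-e_{j,2}$.

Any further layers have zero experts and fanout one. Then $R=2k$.

A path down through layers $2k,\dots,k+1$ is indexed by a word $a\in\{1,2\}^k$, where $a_j$ is the expert used in layer $k+j$. The path continues along a chain whose experts form a word $b(a)\in\{1,2\}^k$. Every map $a\mapsto b(a)$ arises from some tree.

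All embeddings have coordinates in $[0,1]$. On such vectors, $h\mapsto\mathrm{ReLU}(h-e_{j,i})$ is the linear map that zeroes coordinate $(j,i)$. The output is therefore
$$F=2^{-k}\sum_a\ \sum_{j:\,b_j(a)\ne a_j}e_{j,b_j(a)} .$$
Hence $\|F\|_1=\mathbb E_a\,d_H(a,b(a))$, where $a$ is uniform and $d_H$ is Hamming distance. The tree with $b(a)=a$ outputs $0$.

In a DAG of width $n$, the node reached in $V_k$ determines $b(a)$, so $b$ takes at most $n$ values. For a fixed word $b$, the variable $k/2-d_H(a,b)$ is centered and subgaussian with variance proxy $k/4$. The subgaussian maximal inequality gives
$$\|F\|_1\ge k/2-\sqrt{k\ln n/2}.$$
If $\ln n\le k/8$, then $\|F\|_1\ge k/4=R/8$. Since $F$ has at most $2k$ nonzero coordinates,
$$\|F\|\ge\frac{k/4}{\sqrt{2k}}=\frac{R}{\sqrt{128k}} .$$

**(b)** Keep only the first $k$ layers. Then $R=k$, and the outputs are $\sum_je_{j,b_j}$ for $b\in\{1,2\}^k$.

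By Hoeffding's inequality and greedy selection, there are at least $\exp(k/8)$ words at pairwise Hamming distance at least $k/4$. The open balls of radius $r=\sqrt{k/8}=R/\sqrt{8k}$ around their outputs are disjoint.

Choose one of these outputs $h^*$ uniformly at random, and use the loss $c(h)=\min\{\|h-h^*\|,r\}$. Its minimum is $0$, and it equals $r$ outside the ball around $h^*$. So all answers are identical until a query lands in that ball, and a successful output must lie in it.

An algorithm with $q$ queries and one output therefore succeeds with probability at most $(q+1)\exp(-k/8)$. This proves the bound. ∎
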